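# A Short Proof of the Dichotomy for Optimal Assignments of Generalized Propositional Formulae

Claude

*Autonomous unpublished manuscript*

**Résumé.** Soit $S$ un ensemble fini de relations booléennes non vides. D'après Reith et Vollmer, le calcul du plus petit (ou du plus grand) modèle d'une $S$-formule, pour l'ordre lexicographique, est polynomial ou OptP-complet pour les réductions métriques. Nous en donnons une preuve courte, avec ou sans constantes, qui n'admet que la construction de Cook–Levin et les algorithmes classiques des cas faciles.

*Mots-clés :* théorèmes de dichotomie, ordre lexicographique, impliqués premiers.

**Abstract.** Let $S$ be a finite set of nonempty boolean relations. Reith and Vollmer proved that computing the lexicographically least (or greatest) satisfying assignment of an $S$-formula is either possible in polynomial time or complete for OptP under metric reductions. We give a short proof, for formulae with and without constants, that assumes only the Cook–Levin construction and the textbook algorithms for the easy cases. The expressibility result behind the theorem is derived directly from the definitions, with one two-way case distinction, and constants are removed with none. The proof also gives completeness for MinP (or MaxP) under weak many-one reductions, and the dichotomy between P and $\mathrm{P}^{\mathrm{NP}}$-completeness for the last bit of the optimal assignment.

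## 1 Introduction

The systematic study of generalized satisfiability began with Schaefer's paper of 1978 [13]. He fixed a finite set $S$ of boolean relations and considered *$S$-formulae*, that is, conjunctions of constraints taken from $S$. When constants are permitted, their satisfiability problem is in P if $S$ is Horn, anti-Horn, bijunctive or affine, and NP-complete otherwise. The hard part is an expressibility theorem: outside these four classes, $S$-formulae with constants and existential quantifiers define every boolean relation.

Twenty years later Reith and Vollmer [11] (see also [12]) classified the problem of computing the lexicographically least satisfying assignment. For a finite set of nonempty relations, it is solvable in polynomial time in the same four cases, and also when $S$ is 0-valid and constants are forbidden. In every other case it is complete under metric reductions for Krentel's class OptP [9]. Their completeness proof quotes the expressibility theorem [13, Theorem 3.0]. It then removes constants in three separate cases, using a second structural result [13, Lemma 4.3].

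Most of the difficulty thus lies in the quoted results. The short modern treatments of Schaefer's work, such as those of Chen [3] and Bodirsky [1, Sect. 6.6], are algebraic. They need the Galois connection between relations and operations, an analysis of the minimal boolean operations, and the description of the tractable classes by closure properties. Another route is Post's lattice, for which David and Zhuk [7] recently gave an elementary proof based on a theory of canonical relations.

In this paper we prove the theorem of Reith and Vollmer, including the expressibility it requires, without any of these tools. There are two observations. The first is that the four hardness assumptions all have the same kind of consequence. Each yields a small definable relation that contains all unit vectors and misses a constant vector:

| If $S$ is not | some definable relation contains | but not |
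|---|---|---|
| Horn | $10,\ 01$ | $00$ |
| anti-Horn | $10,\ 01$ | $11$ |
| bijunctive | $100,\ 010,\ 001$ | $000$ |
| affine | $100,\ 010,\ 001$ | $111$ |

The first two rows together give negation, which is used to obtain the last two. Those give the clauses of 3-SAT. We never have to determine which relations we have found.

The second observation is that constants need not be definable. If the first two variables stand for $0$ and $1$, it is enough to forbid the prefix $00$, because the intended prefix $01$ is its immediate successor. Every $S$ that is not 0-valid can do this.

The individual devices have a history. Building up from negation to all relations is Schaefer's plan. Prime implicates are used to build gadgets, under the name of maxterms, by Khanna, Sudan, Trevisan and Williamson [8] (see also [6]), and they appear as reduced definitions in [1]. Grouping the coordinates of a non-affine relation according to three of its tuples is standard [13, 5]. Writing down all tuples of $S$ as constraints is the usual way of adding constants to a core [2]. The idea of letting the variable order select the values of the constants is due to Reith and Vollmer, who use it in two of their three cases. The generic reductions in Propositions 3 and 4 follow Krentel. Our contribution is the short derivation in Lemmas 1 and 2 and the single construction in Theorem 3 that replaces the three cases. The theorems themselves are those of [11].

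## 2 Preliminaries

A *relation* is a nonempty subset of $\{0,1\}^k$ for some $k\ge1$, and $S$ always denotes a finite set of relations. We write tuples as words. A relation $R$ is

1. *0-valid* (*1-valid*) if it contains $0\cdots0$ (respectively $1\cdots1$);
2. *Horn* (*anti-Horn*) if it is defined by a CNF formula with at most one positive (respectively negative) literal per conjunct;
3. *bijunctive* if it is defined by a CNF formula with at most two literals per conjunct;
4. *affine* if it is the solution set of a linear system over $\mathbb Z_2$.

The set $S$ has one of these properties if all its members do. We call $S$ *Schaefer* if it is Horn, anti-Horn, bijunctive or affine.

Excluding the empty relation loses nothing. A formula that mentions it is visibly unsatisfiable, so it can be deleted from $S$. The convention is tacitly needed in [11] too, since adding the empty relation to a 0-valid set destroys 0-validity but leaves the problem easy.

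An *$S$-formula* is a finite conjunction of clauses $R(x_1,\dots,x_k)$, where $R\in S$ and the $x_i$ are variables, not necessarily distinct. In an *$S$-formula with constants* the arguments may also be $0$ or $1$. Variables are linearly ordered, and a reduction can arrange them as it likes by renaming. A *model* of $\Phi$ is a satisfying assignment of the variables occurring in $\Phi$, written as a word with the smallest variable first. For satisfiable $\Phi$, we denote the lexicographically least and greatest models by $\min(\Phi)$ and $\max(\Phi)$.

A relation $Q$ is *representable* if $Q(\bar x)\equiv\exists\bar y\,\Phi(\bar x,\bar y)$ for some $S$-formula $\Phi$ with constants. Such definitions are closed under conjunction, existential quantification, and substitution of variables or constants for variables.

An *implicate* of $R$ is a disjunction of literals, on distinct variables of $R$, that every tuple of $R$ satisfies. It is *prime* if deleting any one literal destroys this property. Every relation is the conjunction of its prime implicates: start from a CNF definition and shorten each conjunct for as long as it remains an implicate. Hence:

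> $(*)$ A relation that is not Horn (not anti-Horn, not bijunctive) has a prime implicate with at least two positive literals (at least two negative literals, at least three literals, respectively).

We take only the following two textbook facts from the literature. In a 3-CNF formula each conjunct has exactly three literals, with repetitions allowed.

**Proposition 1 (see [10, 13]).** *Satisfiability is decidable in polynomial time for Horn formulae, anti-Horn formulae, 2-CNF formulae and linear systems over $\mathbb Z_2$.*

**Proposition 2 (Cook–Levin construction [4, 10]).** *Let $A\in\mathrm{NP}$ be a set of pairs of words. From $x$ and $1^n$ one can compute in polynomial time a 3-CNF formula with at least $n$ variables such that the length-$n$ prefixes of its models are exactly the words $z\in\{0,1\}^n$ with $(x,z)\in A$.*

This is the usual gate-by-gate description of a verifying circuit, with the inputs $z$ placed first in the variable order.

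## 3 Maximization and Minimization Problems

We identify binary words with natural numbers by the dyadic encoding, so words are compared first by length and then lexicographically. FP is the class of functions computable in polynomial time. A function $h$ is in MinP if
$$h(x)=\min_{|y|\le p(|x|)}f(x,y)$$
for some $f\in\mathrm{FP}$ and some polynomial $p$. With max in place of min we obtain MaxP, and $\mathrm{OptP}=\mathrm{MinP}\cup\mathrm{MaxP}$.

A *metric reduction* from $h$ to $h'$ is a pair $g_1,g_2\in\mathrm{FP}$ with $h(x)=g_1(h'(g_2(x)),x)$. Following [11], we call it a *weak many-one reduction* if $g_1$ ignores $x$ and always returns a subword of its first argument.

Replacing $h(x)$ by $2^{q(|x|)}-h(x)$, for a large enough polynomial $q$, turns a MaxP function into a MinP function and conversely. So a function that is complete for either class under weak many-one reductions is complete for OptP under metric reductions.

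The problems to be classified are the following.

> **Problem:** $\mathit{LexMinSAT}_{NC}(S)$
> **Instance:** an $S$-formula $\Phi$
> **Output:** $\min(\Phi)$

> **Problem:** $\mathit{LexMinSAT}_{C}(S)$
> **Instance:** an $S$-formula $\Phi$ with constants
> **Output:** $\min(\Phi)$

The problems $\mathit{LexMaxSAT}_{NC}(S)$ and $\mathit{LexMaxSAT}_{C}(S)$ ask for $\max(\Phi)$ instead.

On an unsatisfiable formula with $n$ variables the output is a default value: $1^{n+1}$ when minimizing and the empty word when maximizing. The problems then belong to MinP and MaxP, respectively. Indeed, let $f(\Phi,y)$ be $y$ if $y$ is a model of $\Phi$, and the default value otherwise. Our reductions produce only satisfiable formulae, so hardness does not depend on this convention.

We need Krentel's completeness theorem in a form that tolerates extra bits at the end of an assignment.

**Proposition 3 (after [9]).** *There is a function $d\in\mathrm{FP}$, always returning a subword of its argument, with the following property. For every $h\in\mathrm{MinP}$ one can compute from $x$ in polynomial time a satisfiable 3-CNF formula $\Psi_x$ such that $d(s)=h(x)$ for every word $s$ beginning with $\min(\Psi_x)$. The same holds for MaxP and $\max(\Psi_x)$.*

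*Proof.* Let $h$ be given by $f$ and $p$, and let $m=m(|x|)$ be a polynomial bound on the lengths of the values $f(x,y)$ with $|y|\le p(|x|)$. Encode a word $w$ of length at most $m$ as
$$c_m(w)=1^m\,0^{m+1-|w|}\,1\,w .$$
All these codes have length $2m+2$, and $c_m$ is strictly increasing. Apply Proposition 2 with $n=2m+2$ to the set of pairs $(x,c_m(f(x,y)))$ with $|y|\le p(|x|)$. The resulting formula is satisfiable, and its optimal model begins with $c_m(h(x))$.

The function $d$ reads $m$ from the initial run of ones, finds the next $1$, and returns what follows it up to position $2m+2$. On words that do not begin with a code it returns the empty word. ∎

## 4 A Dichotomy Theorem for OptP

We begin with the tractable cases, where the argument is the usual prefix search.

**Theorem 1.** *If $S$ is Schaefer, then all four problems of Sect. 3 are in FP. If $S$ is 0-valid, then $\mathit{LexMinSAT}_{NC}(S)\in\mathrm{FP}$. If $S$ is 1-valid, then $\mathit{LexMaxSAT}_{NC}(S)\in\mathrm{FP}$.*

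*Proof.* Let $S$ be Schaefer. Replacing each clause by its definition gives a formula of one of the types in Proposition 1, and substituting constants preserves that type. Test satisfiability, and then fix the variables in increasing order. Each gets the preferred value ($0$ when minimizing, $1$ when maximizing) if the formula stays satisfiable, and the other value if not. In the two remaining cases the answer is $0\cdots0$ and $1\cdots1$, respectively. ∎

We turn to hardness. One lemma accounts for three rows of the table in the introduction.

**Lemma 1.** *Let $\ell_1\vee\dots\vee\ell_k$ be a prime implicate of some $R\in S$, where $\ell_i$ is a literal on $x_i$, and let $1\le j\le k$. Then some representable relation $Q(x_1,\dots,x_j)$ is false when none of $\ell_1,\dots,\ell_j$ holds, and true when exactly one of them holds.*

*Proof.* In $R$, replace $x_{j+1},\dots,x_k$ by the constants that falsify $\ell_{j+1},\dots,\ell_k$, and quantify existentially over the variables outside the implicate. The first claim holds because every tuple of $R$ satisfies the implicate. For the second, let $i\le j$. Since $\ell_i$ cannot be deleted, some tuple of $R$ falsifies all the other literals. This tuple must satisfy $\ell_i$, so it is the required witness. ∎

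**Lemma 2.** *If $S$ is not Schaefer, then every disjunction of three literals is representable.*

*Proof.* *Step 1: $S$ is neither Horn nor anti-Horn.* By $(*)$ we can apply Lemma 1 to two positive literals. This gives a binary relation containing $10$ and $01$ but not $00$. Two negative literals give one containing $10$ and $01$ but not $11$. The conjunction of the two relations is $x\not\equiv y$. From now on we may therefore use negated variables as arguments, since
$$Q(\neg x,\dots)\;\equiv\;\exists x'\,\big((x\not\equiv x')\wedge Q(x',\dots)\big).$$

*Step 2: $S$ is not bijunctive.* By $(*)$ we can apply Lemma 1 with $j=3$. After negating the arguments that belong to negative literals, we have a representable relation $T$ containing $100$, $010$, $001$ but not $000$.

*Step 3: $S$ is not affine.* Take a non-affine $R\in S$, of rank $k$. There are $a,b,c\in R$ with $a\oplus b\oplus c\notin R$. Otherwise, for any fixed $a\in R$, the set $a\oplus R$ would be closed under addition, so $R$ would be a coset of a subspace and hence affine.

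Consider the values of the following eight terms:

| $xyz$ | $0$ | $1$ | $x$ | $y$ | $z$ | $\neg x$ | $\neg y$ | $\neg z$ |
|---|---|---|---|---|---|---|---|---|
| $100$ | 0 | 1 | 1 | 0 | 0 | 0 | 1 | 1 |
| $010$ | 0 | 1 | 0 | 1 | 0 | 1 | 0 | 1 |
| $001$ | 0 | 1 | 0 | 0 | 1 | 1 | 1 | 0 |
| $111$ | 0 | 1 | 1 | 1 | 1 | 0 | 0 | 0 |

Every triple of bits occurs as a column of the first three rows, and the fourth row is the sum of these rows modulo 2. Let $t_i$ be the term whose column begins with $a_i,b_i,c_i$. At the four listed points, $(t_1,\dots,t_k)$ takes the values $a$, $b$, $c$ and $a\oplus b\oplus c$. So the representable relation $U(x,y,z)=R(t_1,\dots,t_k)$ contains $100$, $010$, $001$ but not $111$.

*Step 4: the disjunctions.* The relation $W=T\wedge U$ contains $100$, $010$, $001$, and neither $000$ nor $111$.

- If $110\in W$, then $W(x,y,0)\equiv x\vee y$.
- If $110\notin W$, then $\exists z\,W(x,y,z)\equiv\neg x\vee\neg y$.

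Either way, negating one argument shows that $x\to y$ is representable. Finally,
$$x\vee y\vee z\;\equiv\;\exists x'y'z'\,\big(W(x',y',z')\wedge(x'\to x)\wedge(y'\to y)\wedge(z'\to z)\big).$$
Indeed, if one of $x,y,z$ is true, the corresponding unit vector is a witness. If none is, the implications force $x'y'z'=000$, which is not in $W$. Negating arguments gives the other disjunctions of three literals. ∎

Every relation is a projection of the set of models of a 3-CNF formula, so Lemma 2 reproves Schaefer's expressibility theorem. Hardness with constants now follows by substitution, as in [11].

**Theorem 2.** *If $S$ is not Schaefer, then $\mathit{LexMinSAT}_{C}(S)$ is complete for MinP under weak many-one reductions.*

*Proof.* Fix representations of the eight disjunctions in Lemma 2. Given a satisfiable 3-CNF formula $\Psi$, replace each conjunct by its representation, using fresh quantified variables. Drop the quantifiers and place the new variables after the old ones. This yields, in polynomial time, an $S$-formula $\Phi$ with constants.

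All old variables still occur, because a disjunction depends on each of its arguments. Restricting the models of $\Phi$ to the old variables gives exactly the models of $\Psi$. Therefore
$$\min(\Phi)\text{ begins with }\min(\Psi),\qquad \max(\Phi)\text{ begins with }\max(\Psi). \tag{1}$$
For $h\in\mathrm{MinP}$, take $\Psi=\Psi_x$ from Proposition 3. Then $h(x)=d(\min(\Phi))$. ∎

Next we remove the constants.

**Theorem 3.** *If $S$ is neither Schaefer nor 0-valid, then $\mathit{LexMinSAT}_{NC}(S)$ is complete for MinP under weak many-one reductions.*

*Proof.* Let $\Phi$ be the satisfiable formula just constructed. Add to it the finitely many true, variable-free clauses $R(a)$ with $R\in S$ and $a\in R$. Then replace every $0$ by a new variable $u$ and every $1$ by a new variable $v$, and let $u<v$ precede all other variables. Call the resulting $S$-formula $\Phi'$. Both $u$ and $v$ occur in it, for otherwise every relation in $S$ would consist of a single tuple and $S$ would be Horn.

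For $u=v=0$ the added clauses say that $S$ is 0-valid, which is false. So no model of $\Phi'$ begins with $00$. For $u=0$ and $v=1$ the formula $\Phi'$ is equivalent to $\Phi$, which is satisfiable. Hence
$$\min(\Phi')=01\,\min(\Phi). \tag{2}$$
We recover $h(x)$ by deleting the first two bits and applying $d$. ∎

Theorems 1–3 together give the main results of Reith and Vollmer.

**Corollary 1 (Dichotomy Theorem for *LexMinSAT* with constants).** *If $S$ is Schaefer, then $\mathit{LexMinSAT}_{C}(S)\in\mathrm{FP}$. Otherwise the problem is complete for MinP under weak many-one reductions, and hence for OptP under metric reductions.*

**Corollary 2 (Dichotomy Theorem for *LexMinSAT*).** *If $S$ is Schaefer or 0-valid, then $\mathit{LexMinSAT}_{NC}(S)\in\mathrm{FP}$. Otherwise the problem is complete for MinP under weak many-one reductions, and hence for OptP under metric reductions.*

**Example.** The hierarchical satisfiability problem of [11] is given by the single relation $R=\{100,010,111\}$. Here $R(x,y,0)$ is $x\not\equiv y$, and $R(\neg x,\neg y,z)$ can serve as $W$. Since $R$ is 1-valid, no formula without constants can force a variable to be $0$. The clauses added in Theorem 3 are
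$$R(v,u,u)\wedge R(u,v,u)\wedge R(v,v,v).$$
They allow $uv=01$ and $uv=11$, and minimization chooses the former.

The same construction handles maximal assignments.

**Theorem 4 (Dichotomy Theorem for *LexMaxSAT*).** *The problem $\mathit{LexMaxSAT}_{C}(S)$ is in FP if $S$ is Schaefer. The problem $\mathit{LexMaxSAT}_{NC}(S)$ is in FP if $S$ is Schaefer or 1-valid. For all other $S$, the respective problem is complete for MaxP under weak many-one reductions, and hence for OptP under metric reductions.*

*Proof.* The easy cases are in Theorem 1. With constants, hardness follows from Proposition 3 and (1). Without constants, use the formula $\Phi'$ of Theorem 3 with the order $v<u$. Since $S$ is not 1-valid, no model begins with $11$. The next prefix downwards is $vu=10$, which gives back $\Phi$. Thus
$$\max(\Phi')=10\,\max(\Phi), \tag{3}$$
and we again delete two bits and apply $d$. ∎

## 5 A Dichotomy Theorem for $\mathrm{P}^{\mathrm{NP}}$

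Let $\mathit{OddMinSAT}_{NC}(S)$ be the set of satisfiable $S$-formulae $\Phi$ for which $\min(\Phi)$ ends in $1$. The subscript $C$ again permits constants, and the two $\mathit{OddMaxSAT}$ problems refer to $\max(\Phi)$. In place of Proposition 3 we use Krentel's encoding of oracle computations.

**Proposition 4 (after [9]).** *Let $L\in\mathrm{P}^{\mathrm{NP}}$. From $x$ one can compute in polynomial time a satisfiable 3-CNF formula $\Psi$ and one of its variables $z$ such that $x\in L$ if and only if $z=1$ in $\min(\Psi)$. The same statement holds with $\max$ in place of $\min$.*

*Proof.* Let $M$ decide $L$ with a SAT oracle. We may assume that, whatever answers it receives, $M$ runs in polynomial time and asks exactly $q=q(|x|)$ queries, for a polynomial $q$. Describe a run by a word $b_1\cdots b_qc$, where $b_i=0$ means that the $i$th answer is "yes", and $c=1$ means that the run accepts. Call the word *admissible* for $x$ if it describes a run on $x$ in which every query answered "yes" is satisfiable. Admissibility is in NP.

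The word of the correct run is admissible. Any other admissible word first differs from it at a wrong answer. That answer can only be "no", so the other word is larger. Now apply Proposition 2 with $n=q+1$, and let $z$ be the variable for $c$. For maximization, encode "yes" by $1$. ∎

**Theorem 5 (Dichotomy Theorem for *OddMinSAT* and *OddMaxSAT*).**

1. *$\mathit{OddMinSAT}_{C}(S)$ and $\mathit{OddMaxSAT}_{C}(S)$ are in P if $S$ is Schaefer.*
2. *$\mathit{OddMinSAT}_{NC}(S)$ is in P if $S$ is Schaefer or 0-valid.*
3. *$\mathit{OddMaxSAT}_{NC}(S)$ is in P if $S$ is Schaefer or 1-valid.*

*For all other $S$, the respective problem is complete for $\mathrm{P}^{\mathrm{NP}}$ under many-one reductions.*

*Proof.* The easy cases follow from Theorem 1. Running the prefix search from its proof with an NP oracle puts all the problems in $\mathrm{P}^{\mathrm{NP}}$.

For hardness, take $\Psi$ and $z$ from Proposition 4. As in [11], we use a copy of $z$: add to $\Psi$ a new last variable $z^*$ and two conjuncts expressing $z^*\equiv z$. Translate the result into an $S$-formula as in Sect. 4, removing the constants if required. By (1), (2) and (3), the optimal model has $z^*=1$ exactly if $x\in L$.

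Now move $z^*$ to the very end of the variable order. In every model it agrees with the earlier variable $z$, so two models never differ first at $z^*$. The optimal assignment is therefore unchanged, and its last bit is $1$ exactly if $x\in L$. ∎

In the statement of [11] corresponding to item 3, "0-valid" is printed in place of "1-valid". This is evidently a misprint, as the *LexMaxSAT* theorem there has "1-valid".
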